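# Facet Criteria for Color and Clique Expansions in the Maximum-impact Coloring Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ and $H$ be graphs on a common vertex set and let $C$ be a set of colors. The *maximum-impact coloring* problem seeks a proper $C$-coloring of $G$ making as many edges of $H$ as possible monochromatic. Braga and Marenco gave two procedures that enlarge an inequality for the associated polytope, replacing a color by a set of colors or an edge by a clique, together with sufficient conditions for preserving facets. We expand arbitrary colors and vertices simultaneously and obtain necessary and sufficient conditions. If $|C|>\chi(G)$, the input is a nontrivial facet, and each new vertex comes with a suitable new color, then the output is a facet exactly when it is valid, apart from an explicit single-color exception. For inputs whose expansions are all valid, whether facets or not, we characterize when the output is a nontrivial facet in an arbitrary surrounding instance, provided that the cliques and color sets reach explicit sizes. On chordal graphs, a family containing all expansions of such inputs of bounded size can be separated in polynomial time.

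*Keywords:* coloring, integer programming, facets, lifting, separation.

## 1 Introduction

When rooms are assigned to lectures, simultaneous lectures must go to different rooms, while lectures of one course should preferably share a room. The first requirement is described by a conflict graph $G=(V,E_G)$ and the second by a graph $H=(V,E_H)$ with $E_G\cap E_H=\emptyset$. The rooms form a set $C$ of colors. The *maximum-impact coloring* problem (MICP) is to find a proper $C$-coloring of $G$ with the largest number of monochromatic edges of $H$.

Braga, Delle Donne, Linfati, and Marenco [3] introduced a polytope for MICP and found several families of facets. A hypergraph variant is studied in [12]. To explain these families in a uniform way, Braga and Marenco [4] proposed two procedures. The first replaces a color by a set of colors, under a stability condition on the support and a sign condition on the coefficients. The second replaces two twin vertices by a clique, provided that they have just one neighbor in $H$ and just one nonzero color coefficient. The main theorems of [4] state that both procedures turn facets into facets when $\chi(G)<|C|$. These are the strongest results of this kind that we know for MICP. Our comparisons refer to the text of [4], since its later journal version was not available to us.

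Similar operations are known elsewhere. Substitution for stable set polytopes goes back to Chvátal [5]. Copying a value of a variable was studied by Koster, van Hoesel, and Kolen [8], by Pironio [11], and by Bärmann, Martin, and Schneider [2], who also separate over the copies of a given inequality. In those three settings a copy can be merged back into its original, so validity is automatic. The conflict graph prevents this in MICP. Bancal, Gisin, and Pironio [1] showed that symmetric facets of Bell polytopes come from facets of a symmetrized polytope, and that the converse fails in general.

In this work we study one procedure that expands any set of colors and any set of vertices. We prove the following.

- A finite test decides whether all expansions of an inequality are valid (Theorem 3.3).
- Suppose that $\chi(G)<|C|$, the input is a nontrivial facet, and each new vertex comes with a new copy of a color in which its coefficient is zero. Then validity alone implies that the output is a facet, unless the input involves a single color and this color is copied. In that case the output is never a facet (Theorem 3.5). This removes the structural hypotheses from both facet theorems of [4], and corrects two degenerate cases in their statements.
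- For an input passing the validity test, we characterize when an expansion is a nontrivial facet, once the cliques and color sets reach explicit sizes (Theorem 3.7). The input need not be a facet, and the cliques need not consist of twins in the surrounding instance.
- On chordal graphs, a family containing all expansions of all bounded-size inputs passing the test can be separated in polynomial time (Theorem 4.1). The separation routine of [4] is a heuristic for a fixed list of inputs.

Section 2 recalls the formulation. Section 3 contains the procedure and the validity and facet criteria. Section 4 treats separation, and Section 5 lists open questions.

## 2 Integer programming formulation

We use the model of [3]. The variable $x_{ic}$ indicates that vertex $i$ has color $c$. For $ij\in E_H$, the variable $y_{ij}=y_{ji}$ may equal 1 only if $i$ and $j$ have the same color. The model maximizes $\sum_{ij\in E_H}y_{ij}$ subject to

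$$\sum_{c\in C}x_{ic}=1\qquad i\in V,\tag{1}$$

$$x_{ic}+x_{jc}\le 1\qquad ij\in E_G,\ c\in C,\tag{2}$$

$$y_{ij}\le 1+x_{ic}-x_{jc},\quad y_{ij}\le 1+x_{jc}-x_{ic}\qquad ij\in E_H,\ c\in C,\tag{3}$$

$$x,\ y\ \text{binary}.\tag{4}$$

**Definition 2.1** [3] A *solution* is a point satisfying (1)–(4). The polytope $\mathcal P(G,H,C)$ is the convex hull of the solutions.

Put $\rho_v=\sum_{c}x_{vc}$. For linear forms $f$ and $g$, we write $f\equiv g$ if $f-g$ is a linear combination of the forms $\rho_v$. The next fact is standard.

**Lemma 2.2** *If $\chi(G)<|C|$, then every linear form $g$ that is constant on $\mathcal P(G,H,C)$ satisfies $g\equiv0$. Hence a nonempty proper face induced by $f\le\pi_0$ is a facet if and only if every form $g$ constant on it satisfies $g\equiv\lambda f$ for some $\lambda$.*

**Proof.** Take a solution with $y=0$ and an unused color. Any vertex $v$ can be moved to this color, and colors can be permuted, so all the variables $x_{vc}$ have the same coefficient in $g$. Both ends of $uv\in E_H$ can be moved to the unused color. Then $y_{uv}$ may take either value, so its coefficient is zero. ∎

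A solution is *tight* for an inequality if it attains equality. A face of a polyhedron is *nontrivial* if no variable vanishes on all of it. When $\chi(G)<|C|$, the trivial facets of $\mathcal P(G,H,C)$ are those induced by nonnegativity constraints.

## 3 Facet-preserving procedures

The following family illustrates the construction.

**Definition 3.1** Let $K$ and $L$ be disjoint nonempty cliques of $G$ with $kl\in E_H$ for all $k\in K$ and $l\in L$. Let $\{C_1,C_2\}$ be a partition of $C$. The *biclique-partitioned inequality* is

$$\sum_{k\in K}\sum_{l\in L}y_{kl}\le\sum_{k\in K}\sum_{c\in C_1}x_{kc}+\sum_{l\in L}\sum_{c\in C_2}x_{lc}.\tag{5}$$

This inequality is valid. The edges $kl$ with $y_{kl}=1$ form a matching, and each is paid for by $k$ or by $l$, according to its color. For $|L|=1$ it has the form of the clique-partitioned inequality of [3]. It arises from $y_{ij}\le x_{i1}+x_{j2}$ by expanding both vertices and both colors.

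In general, a *template* consists of

- an instance $(G,H,C)$ with $|C|\ge2$ and an inequality $f=\pi x+\mu y\le\pi_0$,
- sets $U\subseteq V$ and $\emptyset\ne D\subseteq C$ of vertices and colors to be expanded, and
- a *home color* $h(v)\in D$ with $\pi_{v,h(v)}=0$ for each $v\in U$.

The last condition is a normalization, which can always be met by adding multiples of (1). We put $W=V\setminus U$ and $r=|W|+|C\setminus D|$.

**Procedure E** *A* host *of a template is an instance $(G',H',C')$ on a vertex set $V'$, together with*

(i) *disjoint nonempty cliques $K_v$ of $G'$ for $v\in V$, with $|K_v|=1$ for $v\in W$, such that for $u\ne v$, $a\in K_u$, and $b\in K_v$ we have $ab\in E_{G'}\Leftrightarrow uv\in E_G$ and $ab\in E_{H'}\Leftrightarrow uv\in E_H$;*

(ii) *a partition of $C'$ into nonempty sets $C_c$ for $c\in C$, with $|C_c|=1$ for $c\notin D$.*

*For this host, the procedure outputs the* expansion

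$$\pi X+\mu Y\le\pi_0,\qquad\text{where}\quad X_{vc}=\sum_{a\in K_v}\sum_{c'\in C_c}x_{ac'},\quad Y_{uv}=\sum_{a\in K_u}\sum_{b\in K_v}y_{ab}.\tag{6}$$

Let $Z=V'\setminus\bigcup_vK_v$. The edges meeting $Z$ are unrestricted.

To treat all hosts at once, we describe a solution by its color classes, in the spirit of the formulation of Mehrotra and Trick [9].

**Definition 3.2** A *class* is a triple $(c,S,F)$, where $c\in C$, $S$ is a possibly empty stable set of $G$, and $F$ is a set of edges of $H[S]$. It is *free* if $c\in D$ and $S\subseteq U$.

A *list* is a finite multiset of classes in which each vertex of $W$ occurs exactly once and each color of $C\setminus D$ occurs at most once. A *core* is a list with no free class.

The *vector* $(X,Y)$ of a multiset of classes counts in $X_{vc}$ the classes of color $c$ containing $v$, and in $Y_e$ the classes with $e\in F$. Its *weight* is $\pi X+\mu Y$. The *aggregated polyhedron* is

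$$\mathcal R=\operatorname{conv}\{\text{vectors of cores}\}+\operatorname{cone}\{\text{vectors of free classes}\}.$$

Every list is a core together with some free classes, and $\mathcal R$ is the convex hull of the vectors of all lists. It depends only on $(G,H,C,U,D)$. A core has at most $r$ classes, and at most $|W|$ of them have a color in $D$.

Each solution of a host gives a list. Take one class for each color of $C'$, discard $Z$, replace vertices and colors by their originals, and let $F$ record the edges with $y=1$. The vector of this list is the point $(X,Y)$ defined in (6).

Conversely, give the vertices of $K_v$ the home $h(v)$ for $v\in U$, and choose a home in $D$ for each vertex of $Z$. Let $A_c$ be the set of vertices with home $c$. A *realization* of a list is a solution constructed as follows, when the host is large enough.

1. Each class $(c,S,F)$ receives its own color in $C_c$ and its own *representative* in $K_v$ for each $v\in S$. The representatives take this color.
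2. We set $y=1$ exactly on the edges between representatives that correspond to the sets $F$.
3. All other vertices are *idle*. The idle vertices of $A_c$ are properly colored with at most $\chi(G'[A_c])$ further colors of $C_c$.

The point $(X,Y)$ of a realization differs from the vector of the list only in the coordinates $X_{v,h(v)}$. Thus the left-hand side of (6) equals the weight of the list.

**Theorem 3.3** *The expansion (6) is valid in every host if and only if it is valid for $\mathcal R$, that is, if and only if every core has weight at most $\pi_0$ and every free class has weight at most $0$.*

**Proof.** Sufficiency holds because solutions give lists. Conversely, every list has a realization in some host with $Z=\emptyset$, so every list has weight at most $\pi_0$. Adding many copies of a free class to a core shows that this class cannot have positive weight. ∎

We call such a template *sound*. When only colors are expanded, validity is automatic outside a set of colors whose size is bounded independently of $|C|$.

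**Proposition 3.4** *Let $f\le\pi_0$ be valid for $\mathcal P(G,H,C)$, and let every component of $H$ have at most $s$ vertices. There is a set $B$ of at most $2^s|E_G|$ colors such that every expansion with $U=Z=\emptyset$ and $D\cap B=\emptyset$ is valid.*

**Proof.** Consider the nonempty stable sets $S$ of $G$ that are connected in $H$. Let $B_S$ consist of $\min\{|N_G(S)|,|C|\}$ colors $c$ with the largest values of $\sum_{v\in S}\pi_{vc}$, and let $B=\bigcup_SB_S$. Then $|B|\le\sum_v2^{s-1}\deg_G(v)=2^s|E_G|$.

In a solution of the host, consider the components of the graph $(V,\{e:y_e=1\})$. Uncolor those whose color is a copy of a color in $D$, and recolor them one at a time. If a component $S$ had a copy of $c$, then $B_S\cup\{c\}$ has $|N_G(S)|+1$ colors, so one of them is absent from $N_G(S)$. Give it to $S$. The result is a solution for $(G,H,C)$ with the same $y$ and no smaller left-hand side. ∎

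We now turn to facets. Call $f$ *monochromatic in $c$* if $f\equiv\sum_vp_vx_{vc}$ for some vector $p$. This cannot happen if $\mu\neq0$.

**Theorem 3.5** *Suppose that $\chi(G)<|C|$ and that $f\le\pi_0$ induces a nontrivial facet of $\mathcal P(G,H,C)$. Consider a host with $Z=\emptyset$ and*

$$|C_c|\ge1+\sum_{v\in U:\,h(v)=c}(|K_v|-1)\qquad\text{for all }c\in D.\tag{7}$$

*The expansion induces a facet of $\mathcal P(G',H',C')$ if and only if*

(i) *it is valid for $\mathcal P(G',H',C')$, and*

(ii) *$f$ is not monochromatic in any color $c$ with $|C_c|\ge2$.*

*Moreover, (i) implies (ii) if (7) is strict for every $c$ with $|C_c|\ge2$.*

**Proof.** By (7), the host is obtained by steps of two types, which may be performed in any order.

- Type A adds a copy $d'$ of a color $d$.
- Type B adds a copy $v'$ of a vertex $v\in U$ and a copy $d'$ of $d=h(v)$.

A solution *extends* through a step without changing the left-hand side. In type A, leave $d'$ unused. In type B, give $d'$ to $v'$ and set the new $y$-variables to zero. Hence (i) implies validity after every step. Each step also keeps the number of colors above the chromatic number.

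*Sufficiency.* Assume (i) and (ii). Property (ii) persists after a step, since deleting the new variables from a form monochromatic in $c$ leaves a form monochromatic in $c$. It is therefore enough to show that one step turns a nontrivial facet $\Phi$, induced by $f\le\pi_0$, into a nontrivial facet $\Phi'$, induced by $f'\le\pi_0$.

The face $\Phi'$ is proper, because a solution that is not tight extends to one that is not tight. It is invariant under exchanging $d$ with $d'$ and, in type B, $v$ with $v'$. These exchanges carry every new variable to an old one, so $\Phi'$ is nontrivial.

Let $g$ be constant on $\Phi'$. Evaluating $g$ on extensions shows that its part in the old variables is constant on $\Phi$. By Lemma 2.2, after subtracting a multiple of $f'$ and a combination of the forms $\rho_u$ of the new instance, we may assume that

$$g=\sum_{u\in V}p_ux_{ud'}+\sum_{c\in C\cup\{d'\}}q_cx_{v'c}+\sum_{u\in N_H(v)}\sigma_uy_{uv'}.$$

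The last two sums are absent in type A.

As in [11], exchange $d$ and $d'$ in the extensions of the tight solutions. This shows that $\sum_up_ux_{ud}$ is constant on $\Phi$, so it is equivalent to $\lambda f$ for some $\lambda$. By (ii), $\lambda=0$. Since $|C|\ge2$, we get $p=0$. This settles type A.

In type B, exchange $v$ and $v'$ in the extensions of the tight solutions. Then

$$g_v=\sum_{c\in C}q_cx_{vc}+\sum_{u\in N_H(v)}\sigma_uy_{uv}$$

is constant on $\Phi$. We claim that $g_v\equiv0$.

Otherwise $f$ is equivalent to a multiple of $g_v$. Thus $\pi_{uc}$ is independent of $c$ for $u\ne v$, and $\mu$ is supported on edges at $v$. For every color $c$, some tight solution gives $c$ to $v$. Exchanging $c$ with another color $e$ in this solution shows that $\pi_{ve}\le\pi_{vc}$. Hence $\pi_{vc}$ is also independent of $c$, and so $\mu\neq0$. A negative coefficient of $\mu$ would force its variable to vanish on $\Phi$, so $\mu_{uv}>0$ for some $u$.

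The form $x_{ud}-x_{vd}$ is not equivalent to a multiple of $f$. Hence some tight solution gives different colors to $u$ and $v$. In its extension, move $u$ to $d'$, set $y_{uv'}=1$, and set the other $y$-variables at $u$ to zero. The resulting solution has value $\pi_0+\mu_{uv}$, contradicting validity. This proves the claim.

It follows that $\sigma=0$ and that $q$ is constant on $C$. The vertex $v'$ has color $d'$ in some tight solutions and color $d$ in others, so $q_{d'}=q_d$. Thus $g\equiv0$, and $\Phi'$ is a facet.

*Necessity.* Condition (i) is clearly necessary. Assume (i), and suppose that

$$f=\sum_vp_vx_{vd}+\sum_vs_v\rho_v\qquad\text{with }|C_d|\ge2.$$

Then $p\ne0$. Put $p_0=\pi_0-\sum_vs_v$ and $p(S)=\sum_{v\in S}p_v$. Since $\chi(G)<|C|$, every stable set $S$ is the set of vertices of color $d$ in some solution. Therefore $p(S)\le p_0$, with equality exactly for tight solutions. By nontriviality, every vertex belongs to some such tight set and is missing from another. Deleting a vertex from a tight set shows that $p\ge0$.

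Any step copying $d$ can be performed first. Let $p_u>0$, and extend through this step a tight solution in which $u$ does not have color $d$. Moving $u$ to $d'$ would violate the inequality, so this move must be infeasible. Hence the step has type B, and its vertex $v$ is adjacent to every $u\ne v$ with $p_u>0$. A tight set containing $v$ now gives $p_v=p_0$.

In particular, (7) is an equality for $d$, which proves the last assertion of the theorem. For $v\in U$, the normalization gives $s_v=-p_v$ if $h(v)=d$, and $s_v=0$ otherwise. Modulo (1), the expansion is therefore

$$\sum_{d'\in C_d}\Big(\sum_{v\in V}\sum_{a\in K_v}p_vx_{ad'}\Big)\le p_0-\sum_vs_v(|K_v|-1)=|C_d|\,p_0.$$

Each form in parentheses is at most $p_0$ on all solutions, so each is constant on the induced face. Since $p\neq0$ and $2\le|C_d|<|C'|$, none of them is equivalent to a multiple of their sum. The face is not a facet. ∎

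Let us compare this with [4]. Procedure 1 there is the case $U=\emptyset$, $D=\{c\}$. Its hypotheses imply validity [4, Theorem 3.2], so Theorem 3.5 gives [4, Theorem 3.3] for all nontrivial facets. Trivial facets do have to be excluded. The inequality $-x_{vc}\le0$ satisfies the hypotheses of that procedure, but its expansion is a sum of nonnegativity constraints.

Procedure 2 of [4] adds $p\ge1$ copies of a vertex $i$ and $p+1$ colors with zero coefficients. Its hypotheses imply validity [4, Theorem 3.5] and rule out trivial facets. If the input already has a color $0$ with zero coefficients, this is the case $U=\{i\}$, $D=\{0\}$, $|K_i|=p+1$, $|C_0|=p+2$. Here (7) is strict, and we obtain [4, Theorem 3.6].

Without such a color, that statement can fail. Take $V=\{i,j,\ell\}$, $E_G=\{ij\}$, $E_H=\{i\ell,j\ell\}$, and three colors. Write the facet $x_{i1}+x_{j1}\le1$ as $x_{i1}+x_{j1}+\rho_\ell\le2$. All the hypotheses hold, but the output face satisfies $x_{\ell d}=0$ for each of the $p+1$ new colors.

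For an example beyond both procedures, take $y_{ij}-x_{i1}-x_{j2}\le0$ on two vertices and two colors, with $h(i)=2$ and $h(j)=1$. The polytope has dimension three, and the tight points $(x_{i1},x_{j1},y_{ij})=(1,1,1),(0,0,1),(0,1,0)$ span a nontrivial facet. By Theorem 3.5, inequality (5) induces a facet on the vertex set $K\cup L$ whenever $|C_1|\ge|L|$ and $|C_2|\ge|K|$. For $|K|,|L|\ge2$, both the stability hypothesis of Procedure 1 and the single-neighbor hypothesis of Procedure 2 fail.

We next drop the assumption that the input is a facet, and allow an arbitrary set $Z$. For a sound template, call a list *tight* if its weight is $\pi_0$. Call a class *tight* if it belongs to a tight list. For $z\in Z$, put $N(z)=\{v\in V:K_v\subseteq N_{G'}(z)\}$.

**Definition 3.6** A host is *wide* if $|K_v|\ge r+2$ for all $v\in U$ and, for some choice of homes for $Z$,

$$|C_c|\ge\chi(G'[A_c])+|W|+2\qquad\text{for all }c\in D.$$

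Every wide host satisfies $\chi(G')<|C'|$.

**Theorem 3.7** *The expansion of a sound template in a wide host induces a nontrivial facet of $\mathcal P(G',H',C')$ if and only if*

(i) *$\pi X+\mu Y\le\pi_0$ induces a nontrivial facet of $\mathcal R$;*

(ii) *for all $z\in Z$ and $c\in C\setminus D$, some tight class of color $c$ is disjoint from $N(z)$; and*

(iii) *whenever $z\in Z$ is adjacent in $H'$ to the vertex of $K_w$, with $w\in W$, some tight class contains $w$ and is disjoint from $N(z)$.*

The necessity of (i) is analogous to the observation in [1]. For sufficiency we must exclude equations that distinguish copies of a color or of a vertex. The following lemma does this.

**Lemma 3.8** *The linear forms constant on $\mathcal R$ are the combinations of $\sum_cX_{wc}$, $w\in W$. Moreover, let $\Phi$ be a nontrivial facet of $\mathcal R$.*

(a) *If $c\in D$ and $\sum_vp_vX_{vc}$ vanishes on $\Phi$, then $p=0$.*

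(b) *If $v\in U$, $q_{h(v)}=0$, and $\sum_cq_cX_{vc}+\sum_{u\in N_H(v)}\sigma_uY_{uv}$ vanishes on $\Phi$, then $q=0$ and $\sigma=0$.*

**Proof.** Fix $d\in D$. Let $L(c,S,F)$ be the list formed by $(c,S,F)$ and the classes $(d,\{w\},\emptyset)$ for $w\in W\setminus S$. Consider a form constant on $\mathcal R$. Comparing $L(c,\{v\},\emptyset)$ with $L(d,\emptyset,\emptyset)$ shows that the coefficient of $X_{vc}$ is zero for $v\in U$ and independent of $c$ for $v\in W$. Comparing $L(d,\{u,v\},\{uv\})$ with $L(d,\{u,v\},\emptyset)$ shows that the coefficient of $Y_{uv}$ is zero. This proves the first assertion.

Suppose that the form $g$ in (a) or (b) is nonzero. By the first assertion and $|C|\ge2$, it is not constant on $\mathcal R$. It vanishes on a facet, so after a change of sign we may assume $g\le0$ on $\mathcal R$.

In (a), fix $v$. By nontriviality, some list with vector in $\Phi$ contains $v$ in a class of color different from $c$. Delete $v$ and its edges from this class and add $(c,\{v\},\emptyset)$. On the new list, $g=p_v$. Hence $p\le0$.

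In (b), the values of $g$ on $L(c,\{v\},\emptyset)$ and $L(h(v),\{u,v\},\{uv\})$ are $q_c$ and $\sigma_u$. Hence $q\le0$ and $\sigma\le0$.

In both cases, a variable with a nonzero coefficient must vanish on $\Phi$, a contradiction. ∎

**Proof of Theorem 3.7.** Let $\Phi$ and $\Phi'$ be the induced faces of $\mathcal R$ and $\mathcal P(G',H',C')$.

*Necessity.* Suppose that $\Phi'$ is a nontrivial facet. Since solutions give lists, $\Phi$ is nontrivial and proper. Let $\alpha X+\beta Y$ be constant on $\Phi$. For $v\in U$, the class $(h(v),\{v\},\emptyset)$ can be added to any tight list, so $\alpha_{v,h(v)}=0$.

Viewed as a form in $(x,y)$, the expression $\alpha X+\beta Y$ is constant on $\Phi'$. By Lemma 2.2, $\beta=\lambda\mu$ and $\alpha_{vc}=\lambda\pi_{vc}+s_v$ for some $\lambda$ and $s$. Taking $c=h(v)$ gives $s_v=0$ for $v\in U$. This proves (i). A tight solution giving $z$ the color of $C_c$ provides the class in (ii). A tight solution with $y=1$ on the edge from $z$ to $K_w$ provides the class in (iii).

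*Sufficiency.* Call a list *short* if it has at most one free class. A list is tight exactly when its core is tight and its free classes have weight zero. Hence the short tight lists affinely span $\Phi$, and every tight class belongs to one of them. Some short list is not tight, because $\Phi\ne\mathcal R$.

A short list has at most $r+1$ classes, and at most $|W|+1$ of them have colors in $D$. It therefore has a realization with an idle vertex in every $K_v$, $v\in U$, and an unused color in every $C_c$, $c\in D$. We may prescribe the color and the representatives of one class. We may also prescribe another vertex of such a $K_v$ to be idle, or another color of such a $C_c$ to be unused.

To *realize a tight class* will mean to realize a short tight list containing it. Realizations show that $\Phi'$ is proper. By (i), they also show that no variable outside those involving $Z$ vanishes on $\Phi'$. Let $g=\alpha x+\beta y$ be constant on $\Phi'$.

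*Step 1: vertices of $Z$.* In a tight realization, $z\in Z$ can be moved to an unused color of any $C_c$ with $c\in D$. Colors within each $C_c$ can also be permuted. For $c\notin D$, realize the class in (ii) with representatives not adjacent to $z$ in $G'$. Then $z$ can be moved to its color. These moves preserve tightness, so $\alpha_{zc'}$ is independent of $c'\in C'$.

Now let $za\in E_{H'}$. If $a\in Z$, move both ends to an unused color. If $a\in K_v$, use the class in (iii) when $v\in W$, and the tight class $(h(v),\{v\},\emptyset)$ when $v\in U$. Realize it with representatives that include $a$ and are not adjacent to $z$ in $G'$, and move $z$ to its color. In each case $y_{za}$ can take either value on $\Phi'$, with the other variables fixed. Thus $\beta_{za}=0$.

This also shows that $\Phi'$ is nontrivial. Subtracting multiples of the forms $\rho_z$, we may assume that $g$ does not involve $Z$.

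*Step 2: copies of a color.* Let $c',c''\in C_c$ be distinct, and put $p_a=\alpha_{ac'}-\alpha_{ac''}$. Realize a tight class $(c,S,F)$ with color $c'$ and arbitrary representatives $a_v$, leaving $c''$ unused. Exchanging the two colors gives

$$\sum_{v\in S}p_{a_v}=0.$$

By (i), every $v$ lies in a tight class of color $c$. Varying its representative shows that $p$ has a constant value $p_v$ on $K_v$. Then $\sum_vp_vX_{vc}$ vanishes on every tight list, and Lemma 3.8(a) gives $p=0$.

We may thus write $\alpha_{ac}$ for the common coefficient of the variables $x_{ac'}$, $c'\in C_c$. Subtracting multiples of the forms $\rho_a$, we arrange that $\alpha_{a,h(v)}=0$ for all $v\in U$ and $a\in K_v$.

*Step 3: copies of a vertex.* Let $a,b\in K_v$ be distinct. Put $q_c=\alpha_{ac}-\alpha_{bc}$, and put $\sigma_k=\beta_{ak}-\beta_{bk}$ for $k\in K_u$, $u\in N_H(v)$. Realize a tight class $(c,S,F)$ containing $v$, with $a_v=a$ and with $b$ idle. Let $b$ replace $a$ in this class, taking over its edges, and move $a$ to an unused color of $C_{h(v)}$. The new solution is tight, so

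$$q_c+\sum_{u:\,uv\in F}\sigma_{a_u}=0.$$

By (i), every edge $uv\in E_H$ occurs in a tight class. Varying $a_u$ shows that $\sigma$ has a constant value $\sigma_u$ on $K_u$. The form in Lemma 3.8(b) now vanishes on every tight list, and $q_{h(v)}=0$. Hence $q=0$ and $\sigma=0$.

*Step 4: conclusion.* By Steps 1–3, we can write $g=\bar\alpha X+\bar\beta Y$ with $\bar\alpha_{v,h(v)}=0$ for $v\in U$. Its value on a list equals its value on any realization. It is therefore constant on the short tight lists, and hence on $\Phi$. By (i) and Lemma 3.8, $g\equiv\lambda(\pi X+\mu Y)$ for some $\lambda$. Lemma 2.2 shows that $\Phi'$ is a facet. ∎

As an application, every nontrivial facet of a stable set polytope generates facets for MICP.

**Corollary 3.9** *Let $\sum_v\mu_v\xi_v\le\mu_0$ induce a nontrivial facet of the stable set polytope of a graph $G_0$. Let $G$ be $G_0$ with an added isolated vertex $\ell$, and let $H$ be the star joining $\ell$ to all vertices of $G_0$. Take $U=V$, $C=D=\{1,2\}$, $h(\ell)=1$, and $h(v)=2$ for $v\ne\ell$. Then*

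$$\sum_{v\neq\ell}\mu_vY_{\ell v}\le\sum_{v\neq\ell}\mu_vX_{v1}+\mu_0X_{\ell2}\tag{8}$$

*induces a facet in every host with $|K_v|\ge2$ for all $v\in V$, $|C_1|\ge|K_\ell|+2$, and $|C_2|\ge\chi(G')+2$.*

**Proof.** Here $r=0$. The host is wide when $Z$ is given home 2, and conditions (ii) and (iii) of Theorem 3.7 are vacuous. We have $\mu\ge0$ and $\mu_0>0$. The only core is empty and every class has weight at most zero, so the template is sound. The class $(2,\{\ell\},\emptyset)$ has negative weight, so the induced face of $\mathcal R$ is proper.

The classes $(1,\{\ell\},\emptyset)$, $(2,\{v\},\emptyset)$, and $(1,\{\ell,v\},\{\ell v\})$ are tight for $v\neq\ell$. So is $(2,S\cup\{\ell\},\{\ell v:v\in S\})$ for every stable set $S$ of $G_0$ with $\mu(S)=\mu_0$. These classes involve every variable.

A form $\alpha X+\beta Y$ constant on the face vanishes on all these classes. Thus $\alpha_{\ell1}=\alpha_{v2}=0$, $\alpha_{v1}=-\beta_v$, and $\beta(S)=-\alpha_{\ell2}$ for all such $S$. The facet assumption gives $(\beta,-\alpha_{\ell2})=\lambda(\mu,\mu_0)$. Hence condition (i) holds. ∎

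When $G_0$ is a single vertex, (8) is the biclique-partitioned inequality. So (5) induces a facet under the size conditions of the corollary, whatever the rest of the instance is.

The next example shows that the procedure creates facets from inequalities that are not even tight. It also shows that the clique size in Definition 3.6 must grow linearly with $r$. We use the usual encoding of colorings as stable sets (see [6]).

**Proposition 3.10** *For every odd $k\ge5$ there is a sound template with $U=\{v\}$ and $r=2k$ that satisfies condition (i) of Theorem 3.7, but whose expansion has no tight solution when $|K_v|<(k-1)/2$.*

**Proof.** Let $G$ be the star with center $v$ and leaves $w_1,\dots,w_k$, and let $H$ be edgeless. Take $C=\{0,\dots,k\}$ and $D=\{0\}$. Define a graph $\Gamma$ on $V\times\{1,\dots,k\}$ by joining $(w_i,c)$ to $(v,c)$ and to every $(w_i,e)$ with $e\ne c$. After eliminating $X_{w_i0}=1-\sum_{c\ne0}X_{w_ic}$, the polyhedron $\mathcal R$ is the product of the stable set polytope of $\Gamma$ and the ray $X_{v0}\ge0$.

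The nodes $(v,i),(w_i,i),(w_i,i+1)$, with indices taken cyclically in $\{1,\dots,k\}$, induce a cycle of odd length $3k$. By sequential lifting [10], its odd cycle inequality extends to a facet of the stable set polytope of $\Gamma$. This facet has coefficients 1 on the cycle, nonnegative coefficients elsewhere, and right-hand side $(3k-1)/2$. It is neither a nonnegativity constraint nor a constraint $\sum_{c\ne0}X_{w_ic}\le1$. With zero coefficients for color 0, it therefore gives a nontrivial facet of $\mathcal R$.

A node outside the cycle has three neighbors on it. The other $3k-3$ nodes of the cycle contain a stable set of size $(3k-3)/2$, so every coefficient is at most 1. The left-hand side of the expansion is thus at most $k+|K_v|$. This is less than $(3k-1)/2$ when $|K_v|<(k-1)/2$. ∎

## 4 Separation

The routine of [4] enlarges a fixed pool of inequalities greedily, and may miss violated expansions. Aggregated polyhedra allow us to handle all sound templates of bounded size together, without knowing their coefficients. For an instance $(G',H',C')$, let $\mathcal F_t$ be the family of all expansions to this instance of sound templates with $|V|\le t$ and $|C\setminus D|\le t$. Already $\mathcal F_2$ contains all the inequalities (5).

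**Theorem 4.1** *Fix $t$. Given an instance $(G',H',C')$, the list of maximal cliques of $G'$, and a rational point $(x^*,y^*)$, one can in polynomial time either find a valid inequality violated by this point or certify that the point satisfies all of $\mathcal F_t$. If $G'$ is chordal, the time is polynomial in the size of the instance and the point.*

**Proof.** A *frame* consists of a set $W^*\subseteq V'$, maximal cliques $Q_1,\dots,Q_j$ with $|W^*|+j\le t$, and a proper subset $B$ of $C'$ with $|B|\le t$. There are polynomially many frames. For each frame put $V^*=W^*\cup Q_1\cup\dots\cup Q_j$, and let $\mathcal R^*$ be the aggregated polyhedron of

$$\big(G'[V^*],\ H'[V^*],\ C',\ V^*\setminus W^*,\ C'\setminus B\big).$$

A stable set of $G'[V^*]$ has at most $t$ vertices. So there are at most $M=|C'|(|V'|+1)^t2^{t^2}$ classes and at most $(M+1)^{2t}$ cores. A linear program of polynomial size decides whether the restriction of $(x^*,y^*)$ to $V^*$ lies in $\mathcal R^*$, and otherwise gives a separating inequality. The restriction of any solution is the vector of a list, so this inequality is valid for $\mathcal P(G',H',C')$.

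Suppose that the point passes the test for every frame, and consider a member of $\mathcal F_t$. Take $W^*=\bigcup_{w\in W}K_w$, take $B=\bigcup_{c\notin D}C_c$, and choose a maximal clique containing each $K_v$, $v\in U$. From any list for this frame, delete the vertices outside $\bigcup_vK_v$ and replace vertices and colors by their originals. The result is a list for the template, and its weight is the left-hand side of (6) at the vector of the original list. By soundness, (6) is valid for $\mathcal R^*$. It is therefore satisfied by $(x^*,y^*)$.

Finally, a chordal graph has at most $|V'|$ maximal cliques, and they can be listed in polynomial time [7]. ∎

This covers the interval graphs arising in classroom assignment. The returned cut need not itself belong to $\mathcal F_t$. The degree of the polynomial grows with $t$, and we have not tested the algorithm computationally.

## 5 Conclusions

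The structural hypotheses of the two known procedures are needed only to guarantee validity. In the setting of Theorem 3.5, a valid expansion of a nontrivial facet is again a facet, except in the monochromatic case. For sound templates and wide hosts, the question reduces to one polyhedron that does not depend on the host, together with two local conditions. A single computation on a template can thus prove that infinitely many inequalities induce facets.

Our facet criteria do not cover instances with exactly $\chi(G)$ colors, where further equations may hold. Proposition 3.10 determines the order of the clique threshold, but not its best constant. It also remains to be seen whether the linear programs of Section 4 are useful within branch and cut for small $t$.
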